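\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\fv}{\mathbf{f}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Mm}{\mathbf{M}}
\newcommand{\Um}{\mathbf{U}}
\newcommand{\Vm}{\mathbf{V}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\dsf}{\mathsf{d}}
\newcommand{\qsf}{\mathsf{q}}
\newcommand{\Ksf}{\mathsf{K}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\LS}{\mathsf{LS}}
\newcommand{\LC}{\mathsf{LC}}
\newcommand{\Dn}{\mathsf{D}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
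\allowdisplaybreaks

\title{Achievability for the K-user Linear Computation Broadcast Channel:\\ A Short Proof and the Constraints It Needs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short achievability proof for the K-user Linear Computation Broadcast Channel (K-LCBC), in which each user knows one linear function of a server's data and requests another. Ma and Tuninetti stated an achievable rate as the value of a linear program with rank constraints on a hierarchy of subspaces. A symbol that indexes these constraints is left undefined and has two natural readings. If it denotes all lower subspaces, we prove their theorem for every number of users and every finite field. The proof draws the messages at random and applies one union bound. It uses no subspace decomposition, exchange lemma or determinant. If the symbol denotes only the subspaces one level down, as in their four-user example, the program is equivalent for at most three users. For every larger number of users, we show that this second version is false: its value can be below the capacity.
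\end{abstract}

\section{Introduction}
\label{sec:intro}

In the Linear Computation Broadcast Channel (LCBC) of Sun and Jafar~\cite{SJ}, a server sends one message from which every user must compute a linear function of the data, helped by linear side information. The \emph{capacity} is the least broadcast load per data instance. It is known for two users~\cite{SJ} and for three users~\cite{YJ}. Generic symmetric instances with more users are studied in~\cite{YJgen}, and a wireless version in~\cite{TJ}. For arbitrary instances with $\Ksf$ users, Ma and Tuninetti~\cite[Theorem~IV.1]{MT} stated an achievable rate as the value of a Linear Program (LP), which extends the three-user LP of Yao and Jafar~\cite[Theorem~2]{YJ}.\footnote{All references to~\cite{MT} are to its arXiv version of January 2025.}

The arguments in~\cite{YJ} and~\cite{MT}, which are the only ones we know for these LPs, have three main steps. First, the users' spaces are decomposed into compatible bases (\cite[Lemma~2]{YJ}, \cite[Lemma~2]{MT}), from which zero-sum multicast messages are assembled with suitable signs. For three users this already involves ten bases and twenty properties. Second, an exchange argument selects messages that suit one user (\cite[Lemma~4]{YJ}, \cite[Lemma~3]{MT}). Third, a product of determinant polynomials is used to find a selection that suits all users.

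\paragraph*{Contributions}
We replace the first step by drawing a uniform element of the space of all zero-sum tuples. Each component is then automatically uniform on the subspace that appears in the LP. We replace the other two steps by one union bound, in which the LP constraints bound the probabilities of the error events. The rate is attained exactly, with zero error and finite block length.

The statement itself needs care. The constraints in~\cite[Theorem~IV.1]{MT} range over subsets of a family $\LC(V)$ that is not defined there. We settle both natural readings.
\begin{itemize}
\item If $\LC(V)$ contains all subspaces below $V$, the theorem holds for every $\Ksf$ (Theorem~\ref{thm:main}). These are exactly the constraints that the construction in~\cite{MT} requires (Remark~\ref{rem:necessary}).
\item If $\LC(V)$ contains only the subspaces immediately below $V$, the theorem holds for $\Ksf\le3$ and fails for every $\Ksf\ge4$ (Theorem~\ref{thm:false}). The four-user LP written out in~\cite[Section~V]{MT} follows this reading. For that LP, our result is therefore a correction.
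\end{itemize}

The LP, the two kinds of messages, and the use of random coding after block and field extension come from~\cite{YJ,MT}. Condition~\eqref{eq:hall} below is Rado's condition for independent representatives~\cite{Rado}, and choosing generic vectors from subspaces is a method of Lov\'asz~\cite{Lovasz}. Sorting error events by their support is standard for multiple access channels~\cite{EK}. Linear relations among the users' spaces are also central to Sun's work on many-to-one computation~\cite{Sun}. Our proofs assume no result from these works.

\paragraph*{Paper Organization}
The model is in Section~\ref{sec:model} and the subspaces of the LP are in Section~\ref{sec:subspaces}. Section~\ref{sec:main} states the results, Section~\ref{sec:examples} illustrates them, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendices, the main one in Appendix~\ref{app:main}.

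\paragraph*{Notation Convention}
We write $[n]=\{1,\ldots,n\}$, and $\langle\Mm\rangle$ for the column span of $\Mm$. In subscripts, $12$ stands for $\{1,2\}$, and so on. For a family $\Lc$ of subspaces,
\[
\rk(\Lc\mid\Mm):=\dim\Big(\langle\Mm\rangle+\sum_{V\in\Lc}V\Big)-\dim\langle\Mm\rangle .
\]

\section{System Model}
\label{sec:model}

A K-LCBC over $\FF_\qsf$ with $\Ksf\ge2$ users is described as follows.
\begin{itemize}
\item The server holds independent uniform vectors $\fv(1),\fv(2),\ldots\in\FF_\qsf^{\dsf}$.
\item For every $t$, user $k\in[\Ksf]$ knows $\fv(t)^\top\Vm'_k$ and requests $\fv(t)^\top\Vm_k$, where $\Vm'_k\in\FF_\qsf^{\dsf\times m'_k}$ and $\Vm_k\in\FF_\qsf^{\dsf\times m_k}$.
\item Redundant columns are discarded, so that $[\Vm'_k,\Vm_k]$ has full column rank.
\end{itemize}
A scheme maps $L$ data vectors to a message $X\in\FF_\qsf^N$. For every value of the data, each user must recover its $L$ requests from $X$ and its side information. The rate of the scheme is $N/L$, and the capacity is the infimum of the rates of all schemes, linear or not.

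\section{The Subspace Hierarchy}
\label{sec:subspaces}

We recall the objects of~\cite{MT}. Let $\Um_k=\langle[\Vm'_k,\Vm_k]\rangle$. For nonempty $\Sc\subseteq[\Ksf]$, let
\[
\Um_\Sc=\bigcap_{\ell\in\Sc}\Um_\ell,\qquad
\Um_{k(\Sc)}=\Um_k\cap\sum_{\ell\in\Sc}\Um_\ell\quad(k\notin\Sc).
\]
We call these labeled subspaces \emph{nodes}. We identify $\Um_{\{k\}}$ with $\Um_k$ and $\Um_{k(\{\ell\})}$ with $\Um_{k\ell}$. Otherwise different labels give different nodes, even if the subspaces coincide. The nodes of user $k$ are
\[
\Vc^{(k)}=\{\Um_\Sc:k\in\Sc\}\cup\{\Um_{k(\Tc\setminus\{k\})}:k\in\Tc,\ |\Tc|\ge3\}.
\]

The LP has a variable $\lambda_\Sc$ for every nonempty $\Sc\subseteq[\Ksf]$, and a variable $\lambda_{(\Tc)}$ for every $\Tc\subseteq[\Ksf]$ with $|\Tc|\ge3$. They give the nodes the weights
\[
\lambda(\Um_\Sc)=\lambda_\Sc,\qquad \lambda(\Um_{k(\Tc\setminus\{k\})})=\lambda_{(\Tc)}.
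\]
Different nodes of one user carry different variables. For $\Jc\subseteq\Vc^{(k)}$, put $\lambda(\Jc)=\sum_{V\in\Jc}\lambda(V)$.

The nodes immediately below a given node are, for $|\Sc|\ge2$,
\begin{align*}
\LS(\Um_k)&=\{\Um_{k([\Ksf]\setminus\{k\})}\},\\
\LS(\Um_{k(\Sc)})&=\{\Um_{k(\Sc\setminus\{\ell\})}:\ell\in\Sc\},\\
\LS(\Um_\Sc)&=\{\Um_{\Sc\cup\{\ell\}}:\ell\in[\Ksf]\setminus\Sc\}.
\end{align*}
A node is \emph{below} $V$ if it is reached from $V$ in one or more such steps, in which case it is a subspace of $V$. Let $\Dn(\Lc)$ consist of the nodes in $\Lc$ and all nodes below them. In particular, $\Dn(\{\Um_k\})=\Vc^{(k)}$. The sum of $\bigcup_{V\in\Lc}\mathsf{C}_\lambda(V)$ in the notation of~\cite{MT} is our $\lambda(\Dn(\Lc))$.

The two readings of the symbol $\LC$ are the following.
\begin{itemize}
\item \emph{Full reading:} $\LC(V)$ is the set of all nodes below $V$.
\item \emph{One-step reading:} $\LC(V)=\LS(V)$.
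\end{itemize}

\section{Achievable Rate for the K-LCBC}
\label{sec:main}

The LP of~\cite[Theorem~IV.1]{MT} is
\begin{equation}
R^\star=\min_{\lambda\ge0}\ \sum_{\Sc\ne\emptyset}\lambda_\Sc+\sum_{|\Tc|\ge3}(|\Tc|-1)\lambda_{(\Tc)},
\label{eq:objective}
\end{equation}
subject to, for every $k\in[\Ksf]$,
\begin{align}
\lambda(\Dn(\Lc))&\le\rk(\Lc\mid\Vm'_k),\label{eq:ineq}\\
\lambda(\Vc^{(k)})&=m_k.\label{eq:total}
\end{align}
Constraint~\eqref{eq:ineq} is imposed for $\Lc=\{V\}$ and for all $\Lc\subseteq\LC(V)$, where $V$ ranges over $\Vc^{(k)}\setminus\{\Um_k\}$.

\begin{thm}\label{thm:main}
Consider any K-LCBC over any finite field. Under the full reading, a linear scheme of finite block length achieves the rate $R^\star$. If $\Ksf\le3$, the same holds under the one-step reading.
\end{thm}

The proof uses the constraints in the following form.

\begin{lem}\label{lem:hall}
Let $\lambda\ge0$ satisfy~\eqref{eq:total}. Under the full reading, or under the one-step reading with $\Ksf\le3$, the constraints~\eqref{eq:ineq} are equivalent to
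\begin{equation}
\lambda(\Jc)\le\rk(\Jc\mid\Vm'_k)\quad\text{for all }k\in[\Ksf],\ \Jc\subseteq\Vc^{(k)}.
\label{eq:hall}
\end{equation}
\end{lem}

\begin{rem}\label{rem:necessary}
The construction in~\cite[Appendix~D, Stage~3]{MT} takes $\lambda(V)$ vectors from each node $V$ of user $k$, and requires that they complete $\Vm'_k$ to a basis of $\Um_k$. The $\lambda(\Jc)$ vectors taken from the nodes in $\Jc$ must then be independent modulo $\langle\Vm'_k\rangle$, which forces~\eqref{eq:hall}. Block and field extension scale both sides of~\eqref{eq:hall} equally. Hence the full reading excludes no $\lambda$ for which that construction can be carried out.
\end{rem}

The restriction to $\Ksf\le3$ in the last sentence of Theorem~\ref{thm:main} cannot be removed by any other scheme.

\begin{thm}\label{thm:false}
For every finite field and every $\Ksf\ge4$, there is a K-LCBC of capacity $\Ksf-\frac12$ for which $R^\star\le\Ksf-1$ under the one-step reading, and $R^\star=\Ksf-\frac12$ under the full reading.
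\end{thm}

Lemma~\ref{lem:hall}, Theorem~\ref{thm:main} and Theorem~\ref{thm:false} are proved in Appendices~\ref{app:hall}, \ref{app:main} and~\ref{app:false}. For $\Ksf=3$, eliminating $\lambda_1,\lambda_2,\lambda_3$ by~\eqref{eq:total} gives the LP of~\cite[Theorem~2]{YJ}, so we also obtain the achievability half of that capacity theorem.

\section{Examples for Theorems~\ref{thm:main} and~\ref{thm:false}}
\label{sec:examples}

In the examples we identify a vector $\uv$ with the linear form $\fv^\top\uv$.

\subsection{Multicast Messages from Zero-Sum Tuples}

In the toy example of~\cite{MT}, users $1,2,3,4$ know $A,B,C,D$ and request $B,C,D,A$, respectively. The tuples in $\Um_1\times\cdots\times\Um_4$ with sum zero are
\[
(\beta B-\alpha A,\ \gamma C-\beta B,\ \delta D-\gamma C,\ \alpha A-\delta D).
\]
For $\lambda_{(1234)}=1$, our scheme draws one such tuple and sends three of its components, which determine the fourth. All users decode whenever $\alpha\beta\gamma\delta\ne0$.

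\subsection{An Instance That Separates the Two Readings}
\label{sec:counter}

Let the data be $(A,B,C,Y,Z)$, with the following users.
\begin{center}
\begin{tabular}{c|c|c}
user & knows & requests\\ \hline
1 & $A+B+C$ & $A,\ B,\ Y+Z$\\
2 & $Y$ & $A$\\
3 & $Z$ & $B$\\
4 & $Z$ & $C$
\end{tabular}
\end{center}
Here $\Um_1=\langle A,B,C,Y+Z\rangle$, and $\Um_{12},\Um_{13},\Um_{14}$ are spanned by $A,B,C$, respectively. The one-step LP accepts $\lambda_{12}=\lambda_{13}=\lambda_{14}=1$, of cost $3$. This amounts to sending $A,B,C$, which gives user~1 only two new symbols. The missing constraint is
\[
\lambda_{12}+\lambda_{13}+\lambda_{14}\le\rk(\{\Um_{12},\Um_{13},\Um_{14}\}\mid\Vm'_1)=2 .
\]
Appendix~\ref{app:false} shows that the capacity is $7/2$. With subscripts indexing $L=2$ instances, an optimal message is
\[
(C_1,\ C_2,\ A_1,\ B_2,\ A_2+Y_1,\ B_1+Z_1,\ Y_2+Z_2).
\]

\section{Conclusion}
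\label{sec:conclusion}

When the LP of Ma and Tuninetti has a rank constraint for every family of a user's subspaces, its value is achievable by uniform sampling and a union bound. Constraints on immediate lower neighbors suffice for at most three users, but not in general for four or more. We make no claim that the full LP gives the capacity of every instance with $\Ksf\ge4$.

\appendices

\section{Proof of Lemma~\ref{lem:hall}}
\label{app:hall}

The families $\Lc$ and $\Dn(\Lc)$ have the same span, so~\eqref{eq:hall} implies~\eqref{eq:ineq}.

Conversely, let $\Jc\subseteq\Vc^{(k)}$ be nonempty, and let $\Lc$ consist of the nodes of $\Jc$ that are below no other node of $\Jc$. Then $\Jc\subseteq\Dn(\Lc)$, and $\Jc$ and $\Lc$ have the same span. It therefore suffices that~\eqref{eq:ineq} holds for $\Lc$. If $\Lc=\{\Um_k\}$, it follows from~\eqref{eq:total}. For any other single node it is imposed directly.

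If $|\Lc|\ge2$, then $\Lc$ contains neither $\Um_k$ nor $V=\Um_{k([\Ksf]\setminus\{k\})}$, since these two are comparable with every node of user $k$. So $\Lc\subseteq\LC(V)$ under the full reading. For $\Ksf=2$ there are no incomparable nodes in $\Vc^{(k)}$. For $\Ksf=3$ the only incomparable pair is $\LS(V)$, which the one-step reading also covers. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We use twice the fact that a linear map sends a uniform vector of a finite vector space to a uniform vector of its image.

\paragraph*{Block and Field Extension}
The LP is feasible (take $\lambda_k=m_k$ and all other variables zero), is bounded, and has integer data. So it has a rational optimum $\lambda$, which satisfies~\eqref{eq:hall} by Lemma~\ref{lem:hall}. Choose a positive integer $b$ with $b\lambda$ integral, and then $Q=\qsf^z>\sum_k2^{bm_k}$.

Using a basis of $\FF_Q$ over $\FF_\qsf$, regard $bz$ data vectors as one vector in $\FF_Q^{b\dsf}$. This gives an LCBC over $\FF_Q$ with matrices $\Id_b\otimes\Vm'_k$ and $\Id_b\otimes\Vm_k$. Passing from $\langle\Mm\rangle$ to the $\FF_Q$-span of $\Id_b\otimes\Mm$ preserves sums and multiplies dimensions by $b$. By the dimension formula it also preserves intersections. Hence $b\lambda$ satisfies~\eqref{eq:total} and~\eqref{eq:hall} for the new LCBC, and sending $bR^\star$ symbols of $\FF_Q$ for one new data vector has rate $R^\star$ in the original one.

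After renaming, we may thus assume that $\lambda$ is integral and that the field has $Q>\sum_k2^{m_k}$ elements. We code for a single data vector $\fv$.

\paragraph*{Construction of Multicast Messages}
Make the following draws, all independently.
\begin{itemize}
\item For each nonempty $\Sc$, repeat $\lambda_\Sc$ times: draw $\uv$ uniformly from $\Um_\Sc$, assign it to every user in $\Sc$, and send $\fv^\top\uv$.
\item For each $\Tc$ with $|\Tc|\ge3$, repeat $\lambda_{(\Tc)}$ times: draw a tuple uniformly from the vector space
\[
\Zc_\Tc=\Big\{(\uv_k)_{k\in\Tc}:\ \uv_k\in\Um_k,\ \sum_{k\in\Tc}\uv_k=0\Big\},
\]
assign $\uv_k$ to user $k$, and send all but one of the symbols $\fv^\top\uv_k$. The omitted symbol is minus the sum of the others.
\end{itemize}
The number of symbols sent is the objective in~\eqref{eq:objective}, and each user learns $\fv^\top\uv$ for every vector $\uv$ assigned to it.

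A vector of $\Um_k$ is the $k$-th component of a tuple in $\Zc_\Tc$ exactly when it lies in $\sum_{\ell\in\Tc\setminus\{k\}}\Um_\ell$. So $\uv_k$ is uniform on $\Um_{k(\Tc\setminus\{k\})}$. Each draw assigns at most one vector to a given user. Thus user $k$ is assigned $\lambda(V)$ uniform vectors from each node $V\in\Vc^{(k)}$, and all its vectors are stochastically independent.

\paragraph*{Decoding Correctness}
Fix $k$. By~\eqref{eq:total}, user $k$ is assigned $m_k$ vectors $\av_1,\ldots,\av_{m_k}$. If they are linearly independent modulo $\langle\Vm'_k\rangle$, they complete $\Vm'_k$ to a basis of $\Um_k$, and the user can compute $\fv^\top\Vm_k$ for every $\fv$. Otherwise $\sum_ic_i\av_i\in\langle\Vm'_k\rangle$ for some nonzero $\cv\in\FF_Q^{m_k}$, whose first nonzero entry we may take to be $1$.

Fix a vector $\cv$ with first nonzero entry $1$. Let $\Ic$ be its support, and let $\Jc$ be the set of nodes from which the $\av_i$, $i\in\Ic$, are drawn. Then $|\Ic|\le\lambda(\Jc)$, and $\sum_ic_i\av_i$ is uniform on $\sum_{V\in\Jc}V$. By~\eqref{eq:hall},
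\[
\Pr\Big[\sum_ic_i\av_i\in\langle\Vm'_k\rangle\Big]=Q^{-\rk(\Jc\mid\Vm'_k)}\le Q^{-|\Ic|}.
\]
At most $Q^{|\Ic|-1}$ such vectors $\cv$ have support $\Ic$, so each support contributes at most $1/Q$. Summing over supports and users,
\[
\Pr[\text{some user cannot decode}]\le\frac1Q\sum_k2^{m_k}<1 .
\]
Some outcome of the draws therefore serves all users, and we fix it as the code. \hfill$\square$

\section{Proof of Theorem~\ref{thm:false}}
\label{app:false}

Take the instance of Section~\ref{sec:counter}. For each $k$ with $5\le k\le\Ksf$, add a new data symbol $D_k$ and a user who knows nothing and requests $D_k$.

\paragraph*{One-Step Reading}
Set $\lambda_{12}=\lambda_{13}=\lambda_{14}=1$, set $\lambda_k=1$ for $k\ge5$, and set all other variables to zero. The cost is $\Ksf-1$ and~\eqref{eq:total} holds. We check~\eqref{eq:ineq}.

For $k\ge5$ the left side is zero. For $k\in\{2,3,4\}$ it is zero unless $\Um_{1k}\in\Dn(\Lc)$. In that case both sides equal $1$, because $\Um_{1k}$ contains the request of user $k$.

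For $k=1$ the left side counts the nodes among $\Um_{12},\Um_{13},\Um_{14}$ that lie in $\Dn(\Lc)$. Any two of $A,B,C$ are independent modulo $A+B+C$, so we need only consider a count of three. Apart from $\Um_1$, the nodes of user~1 that are equal to or above $\Um_{1j}$ are the $\Um_{1(\Pc)}$ with $j\in\Pc$. Hence $\Lc=\{\Um_{1(\Sc)}\}$ or $\Lc\subseteq\LS(\Um_{1(\Sc)})$, for some $\Sc\supseteq\{2,3,4\}$. Some member $\Um_{1(\Pc)}$ of $\Lc$ has $2\in\Pc$. Since $\Pc$ omits at most one element of $\Sc$, it also contains $3$ or $4$, and so $Y+Z\in\Um_{1(\Pc)}$. The span of $\Lc$ then contains $A,B,C,Y+Z$, and the right side is $3$. Thus $R^\star\le\Ksf-1$.

\paragraph*{Converse}
Consider any scheme, first for $\Ksf=4$. Let each letter denote a block of $L$ instances, and measure entropy in units of $L$ symbols of $\FF_\qsf$. Put
\[
G=(A,B,C,Y+Z),\quad h=H(G|X),\quad e=H(X|G).
\]
User~2 decodes $A$ from $(X,Y)$, and $Y$ is independent of $G$. Therefore
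\[
H(A|X)=I(A;Y|X)\le I(G,X;Y)=I(X;Y|G)\le e .
\]
Users~3 and~4 decode $(B,C)$ from $(X,Z)$, and $Z$ is independent of $G$, so likewise $H(B,C|X)\le e$. User~1 recovers $G$ from $(X,A+B+C)$, which gives
\[
h\le H(A+B+C|X)\le\min\{1,2e\}.
\]
It follows that
\[
N/L\ge H(X)=H(G)-h+e\ge4-h/2\ge7/2 .
\]

For $\Ksf>4$, the message $X$ determines $D=(D_5,\ldots,D_\Ksf)$. Conditioned on any value of $D$, it is a valid message for the four-user instance. Thus $N/L\ge H(D)+H(X|D)\ge(\Ksf-4)+\frac72=\Ksf-\frac12$.

\paragraph*{Full Reading}
Set $\lambda_{14}=1$ and $\lambda_{12}=\lambda_{13}=\lambda_{(123)}=\lambda_1=\frac12$. Set $\lambda_k=1$ for $k\ge5$, and all other variables to zero. The cost is $\Ksf-\frac12$ and~\eqref{eq:total} holds. By Lemma~\ref{lem:hall}, it suffices to check~\eqref{eq:hall}, and only for families of nodes of positive weight.

For $k\ge2$ the total weight is $1$, and every such node has conditional rank $1$. For $k=1$ the total weight is $3$, and a family containing $\Um_1$ or $\Um_{1(23)}=\langle A,B,Y+Z\rangle$ has conditional rank $3$. Among $\Um_{12},\Um_{13},\Um_{14}$, one node has weight at most $1$ and conditional rank $1$, while two or three nodes have weight at most $2$ and conditional rank $2$.

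Hence $R^\star\le\Ksf-\frac12$. By Theorem~\ref{thm:main} and the converse, both $R^\star$ and the capacity equal $\Ksf-\frac12$. \hfill$\square$

\end{document}
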